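# Learning Superpositions of Shallow Quantum Circuits Despite Global Entanglement via Local Post-Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shallow state is the output of a constant-depth quantum circuit on a lattice of $n$ qubits. A $k$-source state is any state, pure or mixed, supported on the span of $k$ shallow states. Examples include cat states and the outputs of shallow circuits containing a few global gates. A single shallow state can be learned in polynomial time, but two sources already create long-range correlations that the known algorithms cannot handle. For every fixed $k$, we give a polynomial-time algorithm that learns a circuit preparing any $k$-source state on the two-dimensional lattice. It needs no bound on the amplitudes and no separation between sources. We also learn mixtures of $k$ shallow states in every dimension. Both algorithms reduce to the single-source case by post-selecting on a few light cones, a step that resembles the conditioning used for mixtures of Bayesian networks.

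## 1 Introduction

Tomography of a general quantum state takes exponentially many copies, so efficient learning must exploit structure. One natural source of structure is locality. In the output of a shallow circuit, distant regions are uncorrelated and the marginals of small regions determine the whole state. Recent algorithms turn these facts into a preparation circuit in polynomial time (Huang et al., 2024; Landau and Liu, 2025; Kim et al., 2026).

One global degree of freedom destroys both facts. Consider $U_1|0^n\rangle+U_2|0^n\rangle$, with $U_1,U_2$ shallow. All regions may now be correlated, and the relative phase may be invisible in every small marginal. Such states model symmetry breaking, and they arise when one qubit controls an entire device. To our knowledge, it was open whether they can be learned in polynomial time in two dimensions.

Causal inference has a similar difficulty: a hidden global confounder destroys the conditional independences of a Bayesian network. Gordon, Mazaheri, Rabani and Schulman (2023) overcome it when the confounder takes few values. They post-select on the Markov boundaries of a few vertices, pass the result to an oracle for a simpler problem, align the outputs of these "runs," and then "unzip" the conditioning. Our algorithms also post-select locally and call an oracle, with light cones in place of Markov boundaries.

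### 1.1 Problem Statement

The qubits occupy a box of $n\ge2$ sites in $\mathbb Z^D$, with $D$ fixed. A *depth-$d$ circuit* has $d\ge1$ layers, each consisting of arbitrary gates on disjoint sites or nearest-neighbor pairs. A *depth-$d$ state* is $U|0^n\rangle$ for such a circuit $U$.

A density matrix $\rho$ is a *$k$-source state* if its support lies in the span of depth-$d$ states $\phi_u=U_u|0^n\rangle$, $u\in[k]$, called the *sources*. This covers superpositions $\sum_u c_u\phi_u$ and mixtures $\sum_u p_u|\phi_u\rangle\langle\phi_u|$. To *learn* $\rho$ is to output a classical description of a circuit that, after discarding ancillas, prepares a state within trace distance $\varepsilon\le 1/2$ of $\rho$.

**Assumptions.** We use only the following.

1. *The lattice and the bounds $k,d$ are known.* The gates and their layout are unknown, and they may differ between sources.
2. *The learner has a quantum computer and independent copies of $\rho$.* It has no access to the individual sources.

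There is no non-degeneracy assumption. Sources may differ on only a few qubits, or be exponentially close. In the latter case the amplitudes of a unit vector can be exponentially large.

### 1.2 Summary of contributions

**Theorem 1.** *For $D=2$, every $k$-source state can be learned, with probability at least $0.9$, in time $(n/\varepsilon)^{\mathrm{poly}(k,d)}$.*

**Theorem 2.** *Fix $D,k,d$. Every mixture of $k$ depth-$d$ states can be learned, with probability at least $0.9$, in time $\mathrm{poly}(n/\varepsilon)$. The output consists of $k$ weights and $k$ constant-depth circuits with ancillas.*

For superpositions with $D\ge3$ we do not obtain an unconditional algorithm. We prove an equivalence with a problem about a single source. Call a learner *clean* if its output circuit returns all ancillas to $|0\rangle$ (Definition 7).

**Theorem 3.** *For each $D$, the following are equivalent: (i) depth-$d$ states have a polynomial-time clean learner for every fixed $d$; (ii) $k$-source states are learnable in polynomial time for all fixed $k,d$.*

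**Corollary 4.** *For $D=2$ and fixed $d,t$, the following can be learned in polynomial time.*

1. *The output of a depth-$d$ circuit with $t$ extra operations between its layers. Each may be a fan-out gate or Pauli rotation of unbounded size, or a one-qubit measurement whose outcome controls all later gates.*
2. *The image of a GHZ state, a W state or a weight-$t$ Dicke state under an unknown depth-$d$ circuit.*

The starting point is that undoing the gates of one source in the light cone of a qubit makes that qubit deterministic within that source. Post-selecting on the other value removes the source exactly, however large its amplitude. A few such steps isolate a single source. They involve so few gates that we can try all possibilities.

Two difficulties remain. A learned source is only approximate, and multiplying its error by an unbounded amplitude would be fatal. We therefore *align* its local constraints, in operator norm, with exact constraints of the true source. We must also reverse the post-selection. Our *unzipping* step does this by expanding the state over polynomially many preparable vectors, with polynomially bounded coefficients. The amplitudes $c_u$ never enter an error estimate.

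**Organization.** Section 2 defines runs, Section 3 combines their outputs, and Section 4 describes a sufficient collection of runs. Appendix A gives the algorithm and proves Theorem 1 and Corollary 4. Appendix B proves the lemmas of Section 4 and Theorem 2. Appendix C proves the lemmas of Section 3. Appendix D treats clean learners and completes Theorem 3.

### 1.3 Background

In one dimension, a superposition of $k$ shallow states is a matrix product state of small bond dimension, so the algorithm of Cramer et al. (2010) applies. On a square lattice that approach takes time $2^{O(d\sqrt n)}$.

For $k=1$, Huang et al. (2024) gave a polynomial-time algorithm in two dimensions. Our clean learner combines their strip decomposition with the procedure of Cramer et al. Landau and Liu (2025) and Kim et al. (2026) handle every dimension. As far as we know, their circuits need not restore their ancillas. This matters here, because different leftovers in different branches erase the relative phases. Hu et al. (2026) learn mixed states in the trivial phase, a class that excludes even the equal mixture of $|0^n\rangle$ and $|1^n\rangle$.

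The terminology of runs, alignment and unzipping is due to Gordon et al. (2023). Anandkumar et al. (2012) earlier used separators to learn mixtures of Markov random fields. Both works are classical and assume non-degeneracy. Guessing a few parameters to avoid separation assumptions goes back to Feldman et al. (2008). Removing the terms of a sum by annihilators is the idea behind Prony's method.

**Other related work.** Efficient learners are known for Clifford and fermionic Gaussian circuits with a few extra gates (Grewal et al., 2023; Mele and Herasymenko, 2025), and for states of small stabilizer rank or extent (Arunachalam and Dutt, 2025). Our results are counterparts for shallow circuits. We also use standard tools: parent Hamiltonians of shallow states (see Yu and Wei, 2023), subspace expansions (McClean et al., 2017), and linear combinations and products of block encodings (Childs and Wiebe, 2012; Gilyén et al., 2019).

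### 1.4 Notation

For a set $S$ of sites, $S^{+r}$ is its $\ell_\infty$ neighborhood of radius $r$. If $O$ is supported on $S$ and $U$ has depth $d$, then $UOU^\dagger$ and $U^\dagger OU$ are supported on $S^{+d}$ and depend only on gates there. Throughout,
$$s=k(11kd)^D .$$
We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Frobenius norms. A *contraction* has operator norm at most $1$. We ignore arithmetic rounding, which can be made exponentially small.

**Within-source operators.** For a site $j$, a set $R$ and $z\in\{0,1\}^R$, put
$$\Pi_u=|\phi_u\rangle\langle\phi_u|,\qquad h_{u,j}=U_u|1\rangle\langle1|_jU_u^\dagger,\qquad K_{u,R,z}=U_u\,|0\rangle\langle z|_R\,U_u^\dagger .$$
For fixed $u$, the $h_{u,j}$ are commuting projectors that annihilate $\phi_u$. Moreover
$$\sum_jh_{u,j}\succeq1-\Pi_u,\qquad \sum_zK_{u,R,z}^\dagger K_{u,R,z}=1. \tag{1}$$
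If $O$ is supported on $S$ and $R=S^{+d}$, then for some vector $y$,
$$O\phi_u=U_u(|y\rangle_R\otimes|0\rangle),\qquad\text{so}\qquad K_{u,R,z}O\phi_u=\langle z|y\rangle\,\phi_u. \tag{2}$$

**Purification.** For the analysis, fix a purification $\Psi=\sum_u\phi_u\otimes w_u$ of $\rho$. Operators act as the identity on the second factor. For a nonzero vector $\chi$, let
$$\mathrm{err}_u(\chi)=\|(1-\Pi_u)\chi\|/\|\chi\| .$$
The normalized state of $\chi$ on the lattice is within trace distance $\mathrm{err}_u(\chi)$ of $\phi_u$.

**Observation 5.** *If an algorithm uses $N$ copies, changing its input by trace distance $\delta$ changes its output distribution by at most $N\delta$ in total variation.*

**Observation 6.** *If the state $\rho$ has rank at most $k$ and $\sigma\succeq0$, then $\|\rho-\sigma\|_1\le2\sqrt k\,\|\rho-\sigma\|_2+|1-\operatorname{tr}\sigma|$.*

The second observation holds because $\rho-\sigma$ has at most $k$ positive eigenvalues.

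## 2 Applying a post-selected run

### 2.1 Describing runs

Each run calls a learner for one source.

**Definition 7 (Single-source learner).** A unitary circuit $W$ on the lattice and ancillas is a *$\xi$-candidate* for $\phi$ if the lattice part of $W|0\rangle$ is within trace distance $\xi$ of $\phi$. It is *clean* if $\|W|0\rangle-e^{i\alpha}\phi\otimes|0\rangle\|\le\xi$ for some $\alpha$. A (clean) *learner* receives $\xi$ and copies of a depth-$d$ state, and outputs a (clean) $\xi$-candidate with probability at least $2/3$.

**Definition 8 (Run).** An *elementary filter* is an operator $UOU^\dagger$, where $U$ has depth $d$ and $O=|z'\rangle\langle z|_R$ for bit strings $z,z'$ on a set $R$ of at most $s$ sites. A *filter* is a product of at most $k+1$ elementary filters. The *run* with filter $G$ calls the learner on copies of $G\rho G^\dagger/\|G\Psi\|^2$.

To apply an elementary filter, undo the gates of $U$ in the light cone of $R$, measure $R$, and accept on outcome $z$. Then flip $z$ to $z'$ and redo the gates. A filter $G$ accepts with probability $\|G\Psi\|^2$.

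### 2.2 Removing one source

Post-selection disturbs the sources that survive it. Before removing a source, we therefore repair it using (2).

**Definition 9 (Stage).** The triple $(1,[k],\emptyset)$ is a *stage*. If $(F,I,S)$ is a stage, $u\in I$, $z\in\{0,1\}^{S^{+d}}$ and $j$ is a site, then
$$\big(h_{u,j}K_{u,S^{+d},z}F,\ \ I\setminus\{u\},\ \ S^{+2d}\cup\{j\}^{+d}\big)$$
is a stage, called a *successor* of $(F,I,S)$.

Here $I$ lists the surviving sources and $S$ contains the disturbed sites.

**Lemma 10.** *Let $(F,I,S)$ be a stage. Then $F$ is supported on $S$, and is zero or a product of $k-|I|$ elementary filters. The vector $F\Psi$ is a sum of terms $O\phi_v\otimes w$ with $v\in I$ and $O$ supported on $S$. In particular, $F\Psi=0$ when $I=\emptyset$. When $I\ne\emptyset$, we have $|S^{+3d}|<s$.*

*Proof.* After $r$ steps, $S$ is covered by $r$ balls of radius $(2r-1)d$. For $r<k$ this gives $|S^{+3d}|\le(k-1)(4kd+1)^D<s$.

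The rest follows by induction. The operator $h_{u,j}K_{u,S^{+d},z}$ is zero if $j\in S^{+d}$, and is an elementary filter otherwise. It is supported on the new set, which contains $S$. By (2) it annihilates every term $O\phi_u\otimes w$. ∎

## 3 Combining Runs

Suppose the runs have produced a list of circuits $W_a$. Most entries may be useless, and we will not need to recognize the useful ones.

### 3.1 Aligning a candidate with its source

A state has many preparing circuits, so a candidate for $\phi_u$ does not reveal the projectors $h_{u,j}$. We build substitutes from its marginals.

Fix $0<\beta\le1/(6n)$ and put $\tau=\beta^22^{-s-1}$. For each entry $a$ and site $i$, let $\hat\sigma_i$ be a Hermitian estimate of the marginal of $W_a|0\rangle$ on $\{i\}^{+d}$. Let $g_i$ project onto the eigenvectors of $\hat\sigma_i$ with eigenvalue at most $\tau$. Define the contraction
$$T_a=1-\frac1n\sum_ig_i .$$
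Call entry $a$ *accurate* for $u$ if $W_a$ is a clean $\tau^2$-candidate for $\phi_u$, and each $\hat\sigma_i$ is within $\tau^2$ in operator norm of the corresponding marginal of $\phi_u$.

**Lemma 11 (Alignment).** *If $a$ is accurate for $u$, there are contractions $C_j$, each supported on at most $s$ sites, such that for every $m\ge1$,*
$$\Big\|\,1-\Pi_u-\sum_{t=0}^{m-1}\sum_jT_a^{\,t}\,C_j\,h_{u,j}\Big\|\le3m\beta+e^{-m/(2n)} .$$

Each summand has a known global factor $T_a^t$, an unknown factor $C_j$ of small support, and an exact annihilator of $\phi_u$.

### 3.2 Unzipping: reversing the post-selection

**Definition 12 (Cover).** The list *$\eta$-covers* $\rho$ if, for every stage $(F,I,S)$ with $\|F\Psi\|\ge\eta$, some entry is accurate for some $u\in I$.

**Definition 13 (Dictionary).** Let $\hat\phi_a=(1\otimes\langle0|)W_a|0\rangle$, where the ancillas are projected onto zero. The *dictionary* $\mathcal D$ lists all vectors $X\hat\phi_a$ in which $X$ is a product of at most $3k$ factors. Each factor is a Pauli operator on at most $s$ sites, or a power $T_{a'}^t$ with $t<m$ and $a'$ any entry.

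Lemma 11 rewrites a vector in terms of a learned source and vectors with one source fewer. Repeating this gives the following.

**Lemma 14 (Unzipping).** *Let $b=2^s(mn+2)$. Suppose the list $\eta$-covers $\rho$, that $\tau^2\le\eta$, and that $3m\beta+e^{-m/(2n)}\le\eta$. Then there are vectors $w_e$ with*
$$\Big\|\Psi-\sum_{e\in\mathcal D}e\otimes w_e\Big\|\le b^k\eta,\qquad\sum_{e\in\mathcal D}\|w_e\|\le\Lambda:=(16^sb)^k .$$

#### 3.2.1 Recovering the coefficients

What remains is a convex fitting problem.

**Lemma 15.** *Suppose the conclusion of Lemma 14 holds with $b^k\eta\le\varepsilon':=\varepsilon/(20\sqrt k)$. Then $\rho$ can be learned with probability $0.99$, in time polynomial in $|\mathcal D|,\Lambda,1/\varepsilon$ and the sizes of the $W_a$.*

### 3.3 Outline of the reconstruction

1. Execute the runs and list their outputs.
2. Build $T_a$ for every entry.
3. Form the dictionary.
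4. Fit $\rho$ over the dictionary and output a circuit for the fit.

## 4 Collections of runs

We still need runs whose outputs cover $\rho$.

**Definition 16 (Exposed source).** Source $u$ is *$(\lambda,\delta)$-exposed* if some filter $G$ has $\|G\Psi\|\ge\lambda$ and $\mathrm{err}_u(G\Psi)\le\delta$.

### 4.1 A generic collection of runs

One collection, chosen without knowledge of $\rho$, finds all exposed sources.

**Lemma 17.** *Suppose a (clean) learner uses $N$ copies at accuracy $\xi$. Let $0<\delta\le1/(100N)$ and $0<\lambda\le1$. With $(n/\lambda\delta)^{\mathrm{poly}(k,d)}$ calls to the learner, and as much additional time, we can produce a list that with probability $0.99$ contains a (clean) $\xi$-candidate for every $(\lambda,\delta)$-exposed source.*

### 4.2 Which sources are exposed

Put $\theta=\delta2^{-s}/n$, where $0<\delta<1$. Cancellation can hide a particular source, but it cannot hide all the survivors of a stage.

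**Lemma 18.** *If $(F,I,S)$ is a stage with $F\Psi\neq0$, there are $u\in I$ and a product $G$ of at most $k$ elementary filters with $\|G\Psi\|\ge\theta^k\|F\Psi\|$ and $\mathrm{err}_u(G\Psi)\le\delta$.*

In a mixture there is no cancellation, and every source of noticeable weight is exposed.

**Lemma 19.** *Let $\rho=\sum_up_u\Pi_u$ and $\delta\le2^{-s}$. Every source with $p_u>0$ is $(\sqrt{p_u}\,\theta^{2k+1},\,2^s\delta)$-exposed.*

## 5 Conclusion

A bounded number of globally entangled branches does not obstruct efficient tomography of two-dimensional shallow circuits. A bounded classical mixture does not obstruct it in any dimension. As with a classical global confounder, post-selection on a few neighborhoods gives access to the individual sources.

Our exponents are large, and the circuit in Theorem 1 is not presented as a sum of only $k$ shallow states. The main remaining question is whether clean learners exist for $D\ge3$. By Theorem 3, this is exactly what is needed for superpositions in those dimensions.

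## Appendix A. The $k$-source algorithm

Choose the parameters in the following order.

- Let $\varepsilon'=\varepsilon/(20\sqrt k)$.
- Let $m$ be the least positive integer with $e^{-m/(2n)}\le\eta/2$, where $b=2^s(mn+2)$ and $\eta=\varepsilon'/b^k$. Then $m=\mathrm{poly}(n,k,s,\log(1/\varepsilon))$.
- Let $\beta=\eta/(6mn)$, $\tau=\beta^22^{-s-1}$ and $\xi=\tau^2/4$.
- Let $N$ be the number of copies used by the clean learner at accuracy $\xi$. Put $\delta=1/(100N)$ and $\lambda=\eta\theta^k$.

**Algorithm 1.**

1. Produce the list of Lemma 17 with the clean learner.
2. For each entry $a$, estimate every marginal of $W_a|0\rangle$ on a set $\{i\}^{+d}$ to within $\tau^2/2$, with total failure probability $0.01$. Build $T_a$.
3. Form $\mathcal D$ and apply Lemma 15.

Appendix D supplies the learner.

**Lemma 20.** *For $D=2$ there is a clean learner with running time $(n/\xi)^{\mathrm{poly}(d)}$.*

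*Proof of Theorem 1.* By Lemma 18, every stage with $\|F\Psi\|\ge\eta$ has a $(\lambda,\delta)$-exposed source in $I$. If step 1 succeeds, that source has a clean $\xi$-candidate. The candidate's marginals are within $2\xi=\tau^2/2$ of the true ones, so its entry is accurate if step 2 succeeds. Hence the list $\eta$-covers $\rho$.

Our parameters satisfy the other hypotheses of Lemma 14, and $b^k\eta=\varepsilon'$. Lemma 15 now applies, and the total failure probability is at most $0.03$.

Each of $b^k$, $\Lambda$, $1/\xi$, $N$, $1/\lambda$ and the list length $\ell$ is at most $(n/\varepsilon)^{\mathrm{poly}(k,d)}$. So is $|\mathcal D|\le\ell\,((4n)^s+\ell m)^{3k}$. ∎

Only Lemma 20 used $D=2$. The same proof therefore gives (i)⇒(ii) in Theorem 3.

*Proof of Corollary 4.* A Pauli rotation is a linear combination of two Pauli operators. Fan-out from $c$ to $R$ equals $(1+Z_c+X_R-Z_cX_R)/2$, where $X_R=\prod_{i\in R}X_i$. A measurement has two outcomes, with projectors $(1\pm Z)/2$ in a suitable basis. Products of one-qubit unitaries can be absorbed into an adjacent layer. So each operation multiplies the number of sources by at most four, and $k=4^t$ suffices.

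The GHZ state is a sum of two product states. The weight-$t$ Dicke state is proportional to the $t$-th derivative of $(|0\rangle+x|1\rangle)^{\otimes n}$ at $x=0$, and the W state is the case $t=1$. By finite differences it is a limit of sums of $t+1$ product states. The number of copies in Theorem 1 does not depend on the amplitudes, so Observation 5 extends the guarantee to such limits. ∎

## Appendix B. Finding the sources

*Proof of Lemma 17.* An elementary filter is specified by at most $s$ sites, two bit strings, and at most $q=ds(2d+1)^D$ gates with their positions. Enumerate all filters whose gates come from a net of precision $\lambda\delta/(2q(k+1))$ in operator norm. There are $(n/\lambda\delta)^{\mathrm{poly}(k,d)}$ of them.

For each filter, make up to $400N/\lambda^2$ attempts to collect $N$ accepted copies. If this succeeds, call the learner, stop it at its time bound, and record its output if it is a circuit. Repeat $O(\log(2k))$ times.

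Suppose $G$ exposes $u$. Some enumerated $\tilde G$ has $\|G-\tilde G\|\le\lambda\delta$. Then
$$\|\tilde G\Psi\|\ge(1-\delta)\|G\Psi\|\ge\lambda/2,\qquad \mathrm{err}_u(\tilde G\Psi)\le\frac{2\delta}{1-\delta}\le4\delta .$$
By Markov's inequality, collection fails with probability at most $0.01$. By Observation 5, the learner then succeeds with probability at least $2/3-0.04$. Repetition and a union bound over the $k$ sources finish the proof. ∎

The next two proofs use two consequences of (1), valid for any $\chi\ne0$ and $|R|\le s$:
$$\max_z\|K_{u,R,z}\chi\|\ge2^{-s/2}\|\chi\|,\qquad\max_j\|h_{u,j}\chi\|\ge\frac{\mathrm{err}_u(\chi)}{\sqrt n}\,\|\chi\| . \tag{3}$$

*Proof of Lemma 18.* By Lemma 10, $I\neq\emptyset$. Take any $u\in I$. By (3), choose $K=K_{u,S^{+d},z}$ with $\|KF\Psi\|\ge2^{-s/2}\|F\Psi\|$. If $\mathrm{err}_u(KF\Psi)\le\delta$, stop with $G=KF$.

Otherwise (3) gives $j$ with $\|h_{u,j}KF\Psi\|\ge\theta\|F\Psi\|$. Pass to this successor and repeat. The vector stays nonzero, so the process stops before $I$ is exhausted. In all, $G$ has at most $k$ factors, and each new factor retains at least a $\theta$ fraction of the norm. ∎

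*Proof of Lemma 19.* Exposure does not depend on the purification, so take $\Psi=\sum_v\sqrt{p_v}\,\phi_v\otimes|v\rangle$. Starting from the initial stage, we maintain a stage with $u\in I$ and $\|F\phi_u\|\ge\theta^{k-|I|}$.

Such a stage has $\|F\Psi\|\ge\sqrt{p_u}\,\theta^k$. Lemma 18 gives $v\in I$ and a product $G$ of at most $k$ elementary filters with
$$\|G\Psi\|\ge\sqrt{p_u}\,\theta^{2k},\qquad\mathrm{err}_v(G\Psi)\le\delta .$$
If $v=u$, we are done. Otherwise choose $z$ so that $\chi=K_{v,S^{+d},z}F\phi_u$ has norm at least $2^{-s/2}\|F\phi_u\|$.

If $\mathrm{err}_v(\chi)>\delta$, then by (3) some successor removes $v$ and preserves the invariant. This happens at most $k-1$ times.

Suppose instead that $\mathrm{err}_v(\chi)\le\delta$. We have $\chi=O\phi_u$ with $O$ supported on $S^{+2d}$. By (2) and (3), some $K'=K_{u,S^{+3d},z'}$ satisfies $K'\chi/\|\chi\|=c\,\phi_u$ with $|c|\ge2^{-s/2}$.

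A unit vector within $\delta$ of a subspace is within $\sqrt2\,\delta$ of a unit vector in it. Applying this to both $G\Psi$ and $\chi$ shows that $G\Psi/\|G\Psi\|$ is within $3\delta$ of $(\chi/\|\chi\|)\otimes w$ for some unit $w$. Hence $K'G\Psi/\|G\Psi\|$ is within $3\delta$ of $c\,\phi_u\otimes w$. Since $s\ge11$ and $\delta\le2^{-s}$, we have $3\delta\le|c|/2$. Therefore
$$\|K'G\Psi\|\ge\tfrac{|c|}2\|G\Psi\|\ge\theta\|G\Psi\|,\qquad \mathrm{err}_u(K'G\Psi)\le6\delta/|c|\le2^s\delta .$$
The filter $K'G$ exposes $u$. ∎

For mixtures we use the following published learner.

**Theorem 21 (Landau and Liu, 2025).** *Fix $D$ and $d$. Given $\xi$ and copies of a depth-$d$ state, one can find in time $\mathrm{poly}(n/\xi)$, with probability at least $2/3$, a constant-depth circuit with ancillas that is a $\xi$-candidate for the state.*

*Proof of Theorem 2.* Put $\xi=\varepsilon/(20\sqrt k)$, and let $N$ be the number of copies used in Theorem 21. Apply Lemma 19 with $\delta=2^{-s}/(100N)$. Every source with $p_u\ge\xi/k$ is then $(\sqrt{\xi/k}\,\theta^{2k+1},1/(100N))$-exposed. Lemma 17 lists a $\xi$-candidate for each of them in polynomial time. Discard entries that exceed the learner's depth bound.

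Consider all mixtures $\sigma$ of $k$ listed states whose weights are multiples of $1/\lceil k/\xi\rceil$. There are polynomially many. One is within trace distance $3\xi$ of $\rho$: reassign the weight of the light sources, substitute candidates, and round. For this one, $\|\rho-\sigma\|_2\le6\xi$.

Swap tests estimate every $\|\rho-\sigma\|_2^2$ to within $\xi^2$, with total failure probability $0.01$. The empirical minimizer has $\|\rho-\sigma\|_2\le7\xi$. By Observation 6 its trace distance from $\rho$ is at most $7\sqrt k\,\xi\le\varepsilon$. ∎

## Appendix C. Analyzing alignment and unzipping

*Proof of Lemma 11.* Drop the indices $u$ and $a$. Let $\sigma_i$ be the marginal of $\phi$ on $\{i\}^{+d}$, and put $H=\sum_ig_i$.

*The substitutes nearly annihilate $\phi$.* We have
$$\|g_i\phi\|^2=\operatorname{tr}(g_i\sigma_i)\le2^s(\tau+\tau^2)\le\beta^2. \tag{4}$$

*They nearly dominate the true projectors.* Since $h_i\phi=0$, we have $\sigma_ih_i=0$, so $\|\hat\sigma_ih_i\|\le\tau^2$. On the range of $1-g_i$, the eigenvalues of $\hat\sigma_i$ exceed $\tau$. Hence $\|(1-g_i)h_i\|\le\tau\le\beta$.

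For a unit vector $x$, this gives $\|h_ix\|\le\|g_ix\|+\beta$. Squaring yields $h_i\preceq g_i+3\beta$. By (1), every unit $x\perp\phi$ has $\langle x|H|x\rangle\ge1-3n\beta\ge1/2$.

*Powers of $T$ approximate $\Pi$.* Put $T'=1-(1-\Pi)H(1-\Pi)/n$. This contraction fixes $\phi$ and has norm at most $1-1/(2n)$ on $\phi^\perp$. By (4), $\|H\Pi\|\le n\beta$, so $\|T-T'\|\le2\beta$. Therefore
$$\|T^m-\Pi\|\le2m\beta+e^{-m/(2n)}. \tag{5}$$

*The substitutes are close to exact annihilators.* Let $R_i=\{i\}^{+2d}$ and $Q_i=\prod_{j\in R_i}(1-h_j)$. The operator $U^\dagger g_iU$ is supported on $R_i$, and $U^\dagger Q_iU=|0\rangle\langle0|_{R_i}$. Consequently
$$\|g_iQ_i\|=\|g_i\phi\|\le\beta .$$
Order the sites and define
$$C_j=\frac1n\sum_{i:\,j\in R_i}g_i\prod_{j'\in R_i,\ j'<j}(1-h_{j'}) .$$
This is a contraction supported on $\{j\}^{+5d}$, which has at most $s$ sites. Telescoping each $1-Q_i$ gives $\sum_jC_jh_j=\frac1n\sum_ig_i(1-Q_i)$. Thus
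$$\Big\|H/n-\sum_jC_jh_j\Big\|\le\beta. \tag{6}$$
Substituting (5) and (6) into the identity $1=T^m+\sum_{t<m}T^tH/n$ proves the lemma. ∎

*Proof of Lemma 14.* Call $X\hat\phi_a\otimes w$ an *$r$-term* if $\|w\|\le1$ and $X$ is a product, in some order, of at most $r$ powers $T_{a'}^t$ with $t<m$ and at most $2r$ contractions, each on at most $s$ sites. We prove by induction on $r$ that, for every stage with $|I|=r$, the vector $F\Psi$ is within $b^r\eta$ of a sum of at most $b^r$ $r$-terms.

If $\|F\Psi\|<\eta$, take the empty sum. By Lemma 10 this includes the case $r=0$.

Otherwise some entry $a$ is accurate for some $u\in I$. Write $K_z=K_{u,S^{+d},z}$. By (1), $F\Psi=\sum_zK_z^\dagger K_zF\Psi$. Insert Lemma 11 between $K_z^\dagger$ and $K_z$. Since $\|K_zF\Psi\|\le1$, the vector $F\Psi$ is within $2^s\eta$ of
$$\sum_zK_z^\dagger\,\Pi_uK_zF\Psi\;+\;\sum_z\sum_{t<m}\sum_jK_z^\dagger\,T_a^t\,C_j\,\big(h_{u,j}K_zF\Psi\big).$$
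Each $K_z^\dagger$ is a contraction on $S^{+2d}$, which has fewer than $s$ sites.

In the first sum, $\Pi_uK_zF\Psi=\phi_u\otimes w$ with $\|w\|\le1$. Replacing $\phi_u$ by $\hat\phi_a$, and absorbing a phase into $w$, costs at most $\tau^2\le\eta$ for each $z$.

In the second sum, each vector in parentheses belongs to a successor stage. Apply the induction hypothesis to it. The operators to its left are contractions, so they do not amplify its error.

The total error is at most $2^s(2+mn\,b^{r-1})\eta\le b^r\eta$. The number of terms is at most $2^s(1+mn\,b^{r-1})\le b^r$. This completes the induction.

Apply the claim to the initial stage. A contraction on at most $s$ sites is a combination of at most $4^s$ Pauli operators with coefficients of modulus at most $1$. Expanding the at most $2k$ such contractions in each term gives dictionary vectors, with total coefficient norm at most $b^k4^{2ks}=\Lambda$. ∎

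*Proof of Lemma 15.* Each $T_a$ is an average of known projectors on at most $s$ qubits. It is therefore the ancilla-zero block of an explicit circuit of size $\mathrm{poly}(n,2^s)$. Composing such circuits with fresh ancillas gives, for each $e\in\mathcal D$, a circuit $W_e$ with $e=(1\otimes\langle0|)W_e|0\rangle$. The operator $|e\rangle\langle f|$ is then a block of $W_e|0\rangle\langle0|W_f^\dagger$. So Hadamard tests estimate
$$\Gamma_{fe}=\langle f|e\rangle,\qquad Y_{fe}=\langle f|\rho|e\rangle$$
to any inverse-polynomial accuracy.

For $M\succeq0$ with $\operatorname{tr}M\le\Lambda^2$, put $\rho_M=\sum_{e,f}M_{ef}|e\rangle\langle f|$ and
$$\begin{aligned}\Phi(M)&=\|\rho-\rho_M\|_2^2+(1-\operatorname{tr}\rho_M)^2\\&=\operatorname{tr}\rho^2-2\operatorname{tr}(MY)+\operatorname{tr}(M\Gamma M\Gamma)+(1-\operatorname{tr}(M\Gamma))^2 .\end{aligned}$$
The matrix $M_{ef}=\langle w_f|w_e\rangle$ from Lemma 14 is feasible. For it, $\rho_M$ is the reduced operator of a vector within $\varepsilon'$ of $\Psi$. Thus $\|\rho-\rho_M\|_1\le3\varepsilon'$ and $\Phi(M)\le18\varepsilon'^2$.

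Drop the constant $\operatorname{tr}\rho^2$. Replace $Y$ by a Hermitian estimate and $\Gamma$ by a positive semidefinite estimate, so that the objective remains convex. Entrywise accuracy $\varepsilon'^2/\mathrm{poly}(|\mathcal D|,\Lambda)$ changes it by at most $\varepsilon'^2$ on the feasible set. Minimizing to within $\varepsilon'^2$ gives, in polynomial time, a feasible $\hat M$ with $\Phi(\hat M)\le25\varepsilon'^2$.

Hence $\|\rho-\rho_{\hat M}\|_2$ and $|1-\operatorname{tr}\rho_{\hat M}|$ are both at most $5\varepsilon'$. By Observation 6, the normalization of $\rho_{\hat M}$ is within trace distance $10\sqrt k\,\varepsilon'=\varepsilon/2$ of $\rho$.

To prepare it, put an index register in the state $\hat M/\operatorname{tr}\hat M$ and apply $W_e$ controlled on index $e$. Accept if the ancillas are zero and the index register is in the uniform superposition. The accepted state is proportional to $\rho_{\hat M}$. The acceptance probability is
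$$\frac{\operatorname{tr}\rho_{\hat M}}{|\mathcal D|\operatorname{tr}\hat M}\ge\frac1{2|\mathcal D|\Lambda^2}.$$
The output circuit makes $O(|\mathcal D|\Lambda^2\log(1/\varepsilon))$ attempts and returns the first accepted state. It fails with probability at most $\varepsilon/2$. ∎

## Appendix D. Clean learners

### D.1 The two-dimensional lattice

*Proof of Lemma 20.* Let $\phi=U|0^n\rangle$. Cut the columns into consecutive strips $A_1,B_1,A_2,B_2,\dots$ of width $4d$, the last possibly narrower. Put $A=\bigcup_jA_j$ and $B=\bigcup_jB_j$. The sets $B_j^{+d}$ are pairwise disjoint, and so are the sets $A_j^{+2d}$. The accuracy $\zeta$ is chosen at the end.

*Step 1: clear the strips $B_j$.* We seek a depth-$d$ circuit $V_j$ on $B_j^{+d}$ after which each qubit of $B_j$ reads $1$ with probability at most $\zeta$. The gates of $U^\dagger$ in the backward light cone of $B_j$ achieve probability zero.

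The probability at site $i$ depends only on the gates inside $\{i\}^{+d}$ and on the marginal of $\phi$ there. Estimate these marginals to trace distance $\zeta/4$. Restrict the gates to a net of precision $\zeta/(8d(2d+1)^2)$, and require every estimated probability to be at most $\zeta/2$. The rounded true gates meet these constraints, and any solution has true probabilities at most $\zeta$.

Take one variable per row, describing the positions and values of the gates whose lowest site lies in that row. Every constraint, including disjointness of the gates in a layer, involves $O(d)$ consecutive variables. Dynamic programming over the rows finds a solution in time $(n/\zeta)^{\mathrm{poly}(d)}$. Let $V=\bigotimes_jV_j$.

*Step 2: the remainder is nearly a matrix product state.* By a union bound, $V\phi$ has squared overlap at least $1-n\zeta$ with $y_A\otimes|0\rangle_B$ for some unit vector $y$. Its marginal $\sigma_A$ therefore satisfies $\langle y|\sigma_A|y\rangle\ge1-n\zeta$.

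This marginal is produced by the gates of $VU$ in the backward light cone of $A$. Each such gate lies within one of the disjoint strips $A_j^{+2d}$. Order their sites strip by strip, and row by row within a strip. Only $O(d^2)$ gates cross any cut of this order. So the state these gates prepare has Schmidt rank at most $2^c$ across every cut, for an integer $c=O(d^2)$.

Measuring the qubits outside $A$ in the computational basis does not increase these ranks. Hence $\sigma_A$ is a mixture of pure states with the same rank bound. One of them, $y'$, has $|\langle y|y'\rangle|^2\ge1-n\zeta$. Thus $V\phi$ is within trace distance $2\sqrt{n\zeta}$ of $x=y'\otimes|0\rangle_B$. With $B$ placed last, $x$ has Schmidt rank at most $2^c$ across every cut.

*Step 3: disentangle sequentially.* Suppose first that we have copies of $x$. We follow Cramer et al. (2010). For $t=1,\dots,n-c$, apply a unitary on qubits $t,\dots,t+c$ and project qubit $t$ onto $|0\rangle$. The unitary is chosen as follows.

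Before step $t$, the first $t-1$ qubits are zero, and no operation has crossed the cut after qubit $t+c$. So the unnormalized marginal on qubits $t,\dots,t+c$ has rank at most $2^c$. Estimate it to trace norm $\kappa$. Rotate the top $2^c$ eigenvectors of the estimate into the subspace where qubit $t$ is zero. The projection then loses squared norm at most $2\kappa$.

The at most $c$ remaining qubits are in a pure state, which we rotate to zero in the same way. Each projection commutes with all later unitaries. So the product $W'$ of the unitaries satisfies $|\langle0^n|W'|x\rangle|^2\ge1-2n\kappa$. This procedure uses $N'=\mathrm{poly}(n,2^c,1/\kappa)$ copies and succeeds with probability $0.9$.

Choose $\kappa$ with $\sqrt{2n\kappa}=\xi/4$, and then $\zeta$ with $2\sqrt{n\zeta}=\min\{\xi/4,\,1/(100N')\}$. By Observation 5, we may run Step 3 on $V\phi$ in place of $x$. With overall probability at least $2/3$, the state $V^\dagger W'^\dagger|0^n\rangle$ is within trace distance $\xi/2$ of $\phi$. It is therefore within Euclidean distance $\xi$ of $\phi$, up to a phase. This circuit has no ancillas. ∎

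### D.2 Clean learning is necessary

The argument combines phase averaging (compare Kretschmer, 2021) with the link between interference and swapping studied by Aaronson et al. (2020).

*Proof of (ii)⇒(i) in Theorem 3.* Given copies of $\phi$, enlarge the box by one layer of sites in state $|0\rangle$, and use one new site as a flag. Omitting the other new sites, put
$$x_0=|0\rangle|0^n\rangle,\qquad x_1=|1\rangle\phi,\qquad\psi_\alpha=(x_0+e^{i\alpha}x_1)/\sqrt2 .$$
Each $\psi_\alpha$ is a two-source state.

The average of $|\psi_\alpha\rangle\langle\psi_\alpha|^{\otimes N}$ over uniform $\alpha$ can be prepared from copies of $\phi$. Draw $r\sim\mathrm{Bin}(N,1/2)$ and prepare the uniform superposition of weight-$r$ strings on $N$ flags. Controlled on the flags, swap the $i$-th of $r$ copies of $\phi$ into the $i$-th flagged register. In every branch this leaves the $r$ input registers in $|0^n\rangle$.

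Run the two-source learner on the result. With probability at least $2/3$, its circuit prepares some $\psi_\alpha$ to within $\varepsilon$. Deferring measurements gives a unitary $W$ such that $W|0\rangle$ is within $O(\sqrt\varepsilon)$ of $\psi_\alpha\otimes w$, for some unit vector $w$.

Take two system registers $X,X'$ and an ancilla register $J$, all zero. Apply $W$ on $X'J$, then $W(1-2|0\rangle\langle0|)W^\dagger$ on $XJ$, then $W^\dagger$ on $X'J$. Up to error $O(\sqrt\varepsilon)$, this restores $X'J$ to zero and leaves $X$ in
$$(1-2|\psi_\alpha\rangle\langle\psi_\alpha|)\,x_0=-e^{i\alpha}x_1 .$$
Flipping the flag yields a clean $O(\sqrt\varepsilon)$-candidate for $\phi$. ∎
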